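# Approximation and Hardness of Row Subset Cover with k States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gat-Viks, Tanay and Shamir reduced the learning of a regulation function over $k$ states to the Row Subset Cover Problem: choose one row from each block of $k$ rows of a non-negative matrix so as to maximize the sum of the column maxima. They proved an approximation ratio of $1/2$. For $k\ge3$, the best later ratio known to us is $1-(1-1/k)^k$.

We give a randomized polynomial time algorithm with expected ratio $1-(1-1/k)^{k+\theta}$. Here $\theta$ is a positive absolute constant valid for every $k\ge2$, and $\theta=0.46$ is valid for all sufficiently large $k$. This improves the previous ratio for every $k\ge3$. For large $k$, the margin above $1-1/e$ grows from about $0.5/(ek)$ to about $0.93/(ek)$.

Assuming the Unique Games Conjecture, the improvement has the best possible order, and every fixed $\theta>3/4$ is NP-hard to attain for sufficiently large $k$.

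## 1 Introduction

A discrete regulation function assigns one of $k$ states to each combination of regulator states. When the regulators are not observed, an experiment may be explained by several entries of the function, so the entries cannot be learned separately. Gat-Viks, Tanay and Shamir [11] expressed this task as the Row Subset Cover Problem. Their main algorithmic result (Proposition 6 there) is that local search finds at least half of the optimal score.

In this work we ask how much of the score can be guaranteed as a function of $k$. We write
$$\alpha_k(\theta)=1-\Big(1-\frac1k\Big)^{k+\theta}=1-\frac1e+\frac{\theta+1/2}{ek}+O(k^{-2}).$$

Most known guarantees use only that the score is monotone and submodular and that the constraint is a partition matroid. These properties give the ratio $1/2$ [10] and the ratio $1-1/e$ [4], which is optimal for unbounded $k$ unless P = NP [6]. For blocks of size $k$ they give $\alpha_k(0)$, up to a vanishing error [8]. With value queries to a general submodular function, beating $\alpha_k(0)$ takes exponentially many queries [15].

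Semidefinite programming has passed this barrier in two nearby settings. The case $k=2$ is weighted MAX SAT, where Deng [5] recently obtained $5/6$, and where $0.8734$ is Unique Games hard [3]. Filmus, Schwartz and Smal [9] obtained $0.7533$ for maximum coverage when half of the sets may be chosen. We know of no ratio above $\alpha_k(0)$ for any $k\ge3$.

We prove the following:

- There is an absolute constant $\theta_0>0$ such that the expected ratio $\alpha_k(\theta_0)$ is attainable in randomized polynomial time for every $k\ge2$.
- For sufficiently large $k$, the expected ratio $\alpha_k(0.46)$ is attainable.
- Under the Unique Games Conjecture, $\alpha_k(\theta)$ is NP-hard to attain for fixed $\theta>3/4$ and sufficiently large $k$. The pairwise independence criterion of Austrin and Mossel [1] gives this for $\theta>1$.

Several ingredients come from earlier work. Our relaxation uses the tree inequalities of Hunter [12] and Worsley [19], as Deng's does. Turning Gaussian projections into probabilities is the RPR² method of Feige and Langberg [7]. Mixing a fractional solution with the uniform one, including the coefficient in Section 5, follows [9]. The main new difficulty is that the probabilities in a block must sum to one. Enforcing this creates harmful correlations of the same order as our gain. The algorithm compensates for them block by block, and the hardness proof exploits them.

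Section 2 fixes the problem and Section 3 describes the relaxation. Sections 4 and 5 round it for large and for small blocks. Section 6 collects the results. The hardness proof is in the appendix.

## 2 The model

**Problem 1 Row Subset Cover.** *The input is a non-negative integer matrix $W=(w_{rj})$ whose rows are partitioned into blocks $B_1,\dots,B_l$, the largest of size $k$. A row subset $R$ contains one row of each block. Maximize the score $c(R)=\sum_j\max_{r\in R}w_{rj}$.*

In [11] a block is a combination of regulator states, its rows are the possible states of the regulatee, and a column is an experimental condition. By duplicating rows we assume that all blocks have size exactly $k$. We write $i(r)$ for the block of row $r$, and OPT for the optimal score. A *clause* is a non-empty set of rows. A row subset *hits* a clause if it intersects it, and otherwise *misses* it.

**Claim 1** *One can compute in polynomial time clauses $C$ and weights $\omega_C>0$ such that $c(R)$ is the total weight of the clauses hit by $R$. Moreover, $\mathrm{OPT}\ge\frac1k\sum_C\omega_C$.*

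**Proof:** Let $t_1<t_2<\cdots$ be the positive values in column $j$, and let $t_0=0$. Give the clause $\{r:w_{rj}\ge t_h\}$ weight $t_h-t_{h-1}$. The weights of the clauses hit telescope to the column maximum. A uniformly random row subset hits each clause with probability at least $1/k$. ■

Conversely, a weighted clause can be written as a single column.

We use three standard Gaussian facts (see [16] for the last two). Throughout, $Z$ is a standard normal variable with distribution function $\Phi$.

- *Concentration.* A $K$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\Pr(|X-\mathbb EX|>t)\le2e^{-t^2/(2K^2)}$.
- *Mehler's formula.* For standard normal variables with correlation $\varrho$, normalized Hermite polynomials of the same degree $d$ have inner product $\varrho^d$. Different degrees are orthogonal.
- *Hypercontractivity.* The degree $d$ Hermite component of a function $h$ satisfies $\|h_d\|_p\le(p-1)^{d/2}\|h_d\|_2$ for $p\ge2$, and $\|h_d\|_2\le(p-1)^{-d/2}\|h\|_p$ for $1<p\le2$.

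## 3 Computing vector solutions

Fix an order on the rows. The relaxation has a unit vector $u_0$, a vector $u_r$ for each row, and a number $z_C\in[0,1]$ for each clause. Put
$$p_r=|u_r|^2,\qquad y_{rs}=\langle u_r,u_s\rangle,\qquad L_C=\sum_{r\in C}p_r-z_C.$$
We maximize $\sum_C\omega_Cz_C$. The vectors of each block must be pairwise orthogonal with sum $u_0$, all $y_{rs}$ must be non-negative, and every clause must satisfy
$$\sum_{s\in C\setminus\{r\}}y_{rs}\le L_C\quad(r\in C),\qquad\qquad\sum_{r\in C}\ \max_{s\in C,\,s<r}y_{rs}\le L_C.\tag{1}$$
An empty maximum is zero. It follows that $L_C\ge0$, that $\langle u_r,u_0\rangle=p_r$, and that the $p_r$ sum to one in each block.

A row subset gives a feasible solution of the same value. Take $u_r=u_0$ on its rows and $u_r=0$ elsewhere, and let $z_C$ indicate a hit. If $N\ge1$ rows of $C$ are chosen, then $L_C=N-1$, which bounds both left sides in (1).

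This is a semidefinite program of polynomial size. We ignore numerical precision, since our final estimates have room for it. For the same reason we may assume that all $p_r>0$, by mixing the Gram matrix slightly with the average of the integral solutions.

When a clause $C$ is fixed, unmarked sums range over its rows, and we write
$$z=z_C,\qquad L=L_C,\qquad P=\sum p_r=z+L,\qquad S=\sum p_r^2.$$

**Lemma 2** *For all real $\beta_r$ we have $|\sum\beta_ru_r|^2\le\sum\beta_r^2(p_r+L)$. Also, $\sum_{r\ne s}y_{rs}^2\le2L^2$.*

**Proof:** For the first bound use $\beta_r\beta_sy_{rs}\le\frac12(\beta_r^2+\beta_s^2)y_{rs}$ and (1). For the second, $\sum_{s<r}y_{rs}^2\le L\max_{s<r}y_{rs}$. Sum over $r$ and use (1) again. ■

## 4 Rounding for large blocks

In this section $k\to\infty$. All asymptotic estimates are uniform over instances, feasible solutions and clauses.

### 4.1 The algorithm

We scale the probability of each row by a smoothed positive part of its Gaussian projection. Let $\eta=10^{-3}$ and $\rho=0.82$. For $t\in[0,1]$ define
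$$\varphi_t(x)=\eta+(1-\eta)\sqrt{2\pi}\;\mathbb E\big(\sqrt\rho\,x+\sqrt{1-\rho t}\,Z\big)_+,\qquad\varphi=\varphi_1.$$
Then $\varphi_t\ge\eta$ and $0\le\varphi_t'\le\sqrt{2\pi}$. Along a standard Brownian motion, $\varphi_t$ is a martingale starting at $1$.

Write $\varphi(x)=1+bx+\psi(x)$, where $\psi$ has only Hermite degrees at least two, and let $V=\mathbb E\psi(Z)^2$. We have $b=\mathbb E\varphi'(Z)$. For standard normal $X,Y$ with correlation $\rho$, we have $2\pi\,\mathbb EX_+Y_+=\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)$. Hence
$$b^2=(1-\eta)^2\pi\rho/2=1.285\ldots,$$
$$b^2+V=(1-\eta)^2\big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)-1\big)=1.645\ldots.$$
The constant that will govern the ratio is
$$\gamma=\tfrac12(1+b^2-V)=0.962\ldots.$$

**Lemma 3** *There is a function $\kappa(t)>0$ with $(\varphi_t')^2\le2\kappa(t)\varphi_t$ and $\bar\kappa:=\int_0^1\kappa(t)\,dt<1$.*

**Proof:** Let $h(x)=\mathbb E(x+Z)_+=x\Phi(x)+\Phi'(x)$. We first show that $\Phi^2\le0.69\,h$. The difference $0.69h-\Phi^2$ vanishes at $-\infty$ and has derivative $\Phi\cdot(0.69-2\Phi')$. It therefore increases, decreases and increases again, and it suffices to check its local minimum. This is the point $x_0=0.5390\ldots$ where $\Phi'(x_0)=0.345$. There $\Phi(x_0)=0.7050\ldots$, and $0.69h(x_0)>0.5>\Phi(x_0)^2$.

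With $x'=\sqrt\rho\,x/\sqrt{1-\rho t}$ we have
$$\varphi_t(x)=\eta+(1-\eta)\sqrt{2\pi(1-\rho t)}\,h(x'),\qquad\varphi_t'(x)=(1-\eta)\sqrt{2\pi\rho}\,\Phi(x').$$
So we may take $\kappa(t)=0.69\sqrt{2\pi}\,\rho/(2\sqrt{1-\rho t})$. Its integral is $0.69\sqrt{2\pi}(1-\sqrt{0.18})<0.996$. ■

For each row and each block define
$$\tau_r=\min\{\sqrt{kp_r},\,6/5\},\qquad\lambda_r=\tau_r\sqrt{p_r/k}\le p_r,$$
$$H_r=\tfrac V2\tau_r^2+2.3(\tau_r-1)^2,\qquad\bar H_i=\sum_{r\in B_i}p_rH_r,$$
$$m_r=p_r+\frac\gamma k\Big(\frac1k-p_r\Big)+\frac{p_r}k\big(\bar H_{i(r)}-H_r\big).$$
The $m_r$ sum to one in each block. The last term of $m_r$ will pay for the correlations caused by normalization.

**Gaussian Row Subset Algorithm**

- Solve the relaxation and draw a standard Gaussian vector $g$.
- For each row, set $Z_r=\langle g,u_r\rangle/\sqrt{p_r}$ and $\xi_r=\lambda_r(\varphi(Z_r)-1)$.
- For each block $B_i$, independently given $g$:
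  - Set $Y_i=\sum_{r\in B_i}\xi_r$, and $q_r=m_r+\xi_r-p_rY_i$ for $r\in B_i$.
  - If $|Y_i|\le k^{-1/3}$, call the block *good* and choose row $r$ with probability $q_r$.
  - Otherwise choose a uniformly random row of $B_i$.

The $q_r$ sum to one in each block, and $\mathbb Eq_r=m_r$. Put $a_r=p_r+\xi_r$. Then $a_r\ge\eta p_r$, so in a good block
$$q_r\ge\big(1-O(k^{-1/3})\big)a_r+\gamma/k^2.\tag{2}$$
The algorithm is thus well defined for large $k$. Every row has conditional probability at least $\gamma/k^2$, so a clause with more than $k^3$ rows is missed with probability at most $e^{-\gamma k}$.

Now fix a clause with at most $k^3$ rows. The $Z_r$ of a block are independent and $\sum_{r\in B_i}\lambda_r^2\le1.44/k$. Hence $Y_i$ is an $O(k^{-1/2})$-Lipschitz function of $g$ with mean zero. By concentration, the event $\mathcal G$ that all blocks meeting $C$ are good fails with probability at most $k^{-10}$. Within a good block, $1-\sum q_r\le\prod(1-q_r)$ for any set of rows. Also $1-q\le e^{-q-q^2/2}$ on $[0,1]$. Therefore
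$$\Pr(C\text{ is missed})\le\mu+k^{-10},\qquad\mu:=\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(-\sum q_r-\tfrac12\sum q_r^2\Big)\Big].\tag{3}$$

We call $C$ *critical* if each of $1-z$, $L$ and $S$ is at most $k^{-1/4}$.

### 4.2 Non-critical clauses

The next lemma shows that the surplus $L$ outweighs any positive correlation among the rows. Its proof adapts the usual Laplace transform calculation for Feller's branching diffusion.

**Lemma 4** $\displaystyle\mathbb E\exp\Big(-\sum a_r\Big)\le\exp\Big(-\frac P{1+\bar\kappa L+O(1/k)}\Big)$.

**Proof:** Let $g_t$ be a standard Brownian motion with $g_1=g$. Below, $\varphi_t$ and $\varphi_t'$ in the term for row $r$ are evaluated at $\langle g_t,u_r\rangle/\sqrt{p_r}$. The martingale
$$A_t=\sum(p_r-\lambda_r+\lambda_r\varphi_t)$$
satisfies $A_0=P$, $A_1=\sum a_r$ and $A_t\ge\eta P$. Its differential is $\langle\sum\beta_ru_r,dg_t\rangle$, with $\beta_r=\lambda_r\varphi_t'/\sqrt{p_r}$.

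We have $\beta_r^2=O(1/k)$. Since $\lambda_r\le p_r$, Lemma 3 also gives $\beta_r^2\le2\kappa(t)\lambda_r\varphi_t$. By Lemma 2, the rate of quadratic variation of $A_t$ is at most
$$O(P/k)+2\kappa(t)LA_t\le2\ell(t)A_t,$$
for a deterministic function $\ell(t)=\kappa(t)L+O(1/k)$.

Let $s(t)=(1+\int_t^1\ell)^{-1}$, so that $s'=\ell s^2$ and $s(1)=1$. By Itô's formula, the drift of $e^{-s(t)A_t}$ is at most $e^{-sA_t}(-s'+\ell s^2)A_t=0$. This bounded process is therefore a supermartingale, and $\mathbb Ee^{-A_1}\le e^{-s(0)P}$. ■

**Lemma 5** *For large $k$, a non-critical clause satisfies $1-\mu\ge(1-e^{-1-1/k})z$.*

**Proof:** On $\mathcal G$, (2) gives $\frac12\sum q_r^2\ge\eta^2S/4$. Apply (2) and Lemma 4 to the linear term of (3), using $\mathbb EX^t\le(\mathbb EX)^t$ for $0\le t\le1$. As $P\ge z(1+L)$ and $z\le1$, we get $\mu\le e^{-zJ}$, where
$$J=\big(1-O(k^{-1/3})\big)\frac{1+L}{1+\bar\kappa L}+\frac{\eta^2S}4.$$
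If $L$ or $S$ exceeds $k^{-1/4}$, then $J\ge1+\Omega(k^{-1/4})$, and concavity gives $1-e^{-zJ}\ge z(1-e^{-J})$, as required.

Otherwise $z<1-k^{-1/4}$ and $J\ge1-O(k^{-1/3})$. The quotient $(1-e^{-zJ})/z$ decreases in $z$. It is therefore at least $1-1/e+(1-2/e-o(1))k^{-1/4}$, which again suffices. ■

### 4.3 Critical clauses

Let $C$ be critical. Put $M=\sum q_r$ and $\Delta=L+S+1/k$. Then $P=1+o(1)$ and $\Delta=o(1)$.

**Lemma 6** $\displaystyle\tfrac12\operatorname{Var}M\le0.9L+\frac1k\sum p_r\Big[0.9(\tau_r-1)^2+\tfrac V2\tau_r^2+\bar H_{i(r)}\Big]+o(\Delta)$.

**Proof:** We split $M-\mathbb EM=\sum\xi_r-\sum p_rY_{i(r)}$ into its linear part and its part of higher Hermite degree. These are orthogonal.

The linear part is $bk^{-1/2}\langle g,\mathbf d-\mathbf e\rangle$, where
$$\mathbf d=\sum\tau_ru_r-Pu_0,\qquad\mathbf e=\sum p_r\mathbf e_{i(r)},\qquad\mathbf e_i=\sum_{s\in B_i}(\tau_s-1)u_s.$$
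By Lemma 2 and $\tau_r^2\le kp_r$,
$$|\mathbf d|^2\le\sum p_r\tau_r^2+kLP-2P\sum p_r\tau_r+P^2=\sum p_r(\tau_r-1)^2+kLP+o(1).$$
By Cauchy–Schwarz, $|\mathbf e|^2\le P\sum p_r|\mathbf e_{i(r)}|^2$, and $|\mathbf e_i|^2=\sum_{s\in B_i}p_s(\tau_s-1)^2$. Since $1/0.9+1/2.3<2/b^2$, half the variance of the linear part is at most
$$\frac{0.9|\mathbf d|^2+2.3|\mathbf e|^2}k\le0.9L+\frac1k\sum p_r\big[0.9(\tau_r-1)^2+2.3|\mathbf e_{i(r)}|^2\big]+o(\Delta).\tag{4}$$

The remaining part is $X-X'$, where
$$X=\sum\lambda_r\psi(Z_r),\qquad X'=\sum_{r\in C}p_r\sum_{s\in B_{i(r)}}\lambda_s\psi(Z_s).$$
The correlation of $Z_r$ and $Z_s$ is $y_{rs}/\sqrt{p_rp_s}\in[0,1]$. By Mehler's formula,
$$0\le\mathbb E\psi(Z_r)\psi(Z_s)\le Vy_{rs}^2/(p_rp_s).$$
Thus $\mathbb EXX'\ge0$. Lemma 2 for $X$, and Cauchy–Schwarz for $X'$, give
$$\mathbb EX^2\le\frac Vk\sum p_r\tau_r^2+2VL^2,\qquad\mathbb EX'^2\le\frac{PV}k\sum_{r\in C}p_r\sum_{s\in B_{i(r)}}p_s\tau_s^2.$$
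Add half of these two bounds to (4). The terms that depend on the whole block combine into $\bar H_{i(r)}$, and $L^2=o(\Delta)$. ■

**Lemma 7** *A critical clause satisfies $-\ln\mu\ge z+(\gamma-o(1))/k$.*

**Proof:** The gradient of $\sum\xi_r$ is $\sum\beta_ru_r$ with $\beta_r^2=O(\min\{p_r,1/k\})$. By Lemma 2 its squared length is $O(\Delta)$. Each $Y_i$ is $O(k^{-1/2})$-Lipschitz, so $M^\circ=M-\mathbb EM$ is $O(\sqrt\Delta)$-Lipschitz. Concentration and Taylor's formula give
$$\mathbb Ee^{-M^\circ}=1+\tfrac12\operatorname{Var}M+O(\Delta^{3/2}),\qquad\|e^{-M^\circ}-1\|_2=O(\sqrt\Delta).$$

By (2), on $\mathcal G$ we have $\frac12\sum q_r^2\ge Q$, where $Q=\frac12(1-o(1))\sum a_r^2$ with a deterministic $o(1)$. Since $\|a_r\|_8=O(p_r)$, the triangle inequality gives $\|Q\|_4=O(\Delta)$. Moreover,
$$\mathbb EQ=\frac S2+\frac{b^2+V}{2k}\sum p_r\tau_r^2-o(\Delta).$$
Using $e^{-Q}\le1-Q+Q^2/2$ and Cauchy–Schwarz,
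$$\mu\le\mathbb Ee^{-M-Q}\le e^{-\mathbb EM}\big(1+\tfrac12\operatorname{Var}M-\mathbb EQ+O(\Delta^{3/2})\big).$$
Take logarithms, and substitute $\mathbb EM=\sum m_r$ and Lemma 6. The terms $\bar H_{i(r)}$ cancel, leaving
$$-\ln\mu\ge z+0.1L+\frac1k\sum p_rF(kp_r)-o(\Delta),\tag{5}$$
where, with $\tau=\min\{\sqrt x,6/5\}$,
$$F(x)=\frac\gamma x-\gamma+\frac x2+\Big(\gamma-\frac12\Big)\tau^2-3.2(\tau-1)^2.$$

For $x\le1.44$,
$$F(x)-\gamma=(\sqrt x-1)^2\Big[\gamma\big(1+x^{-1/2}\big)^2-3.2\Big]\ge0,$$
because $0.96\,(11/6)^2>3.2$. For $x>1.44$ we have $F'(x)=\frac12-\gamma/x^2>0.01$. Hence $F(x)\ge\gamma$ and $F(x)=\Omega(x)$ for all $x>0$.

The third term on the right of (5) is therefore at least $\gamma P/k$, and it is also $\Omega(S)$. An $o(1)$ fraction of it, together with $0.1L$, absorbs the error $o(\Delta)$. ■

**Proposition 8** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, the Gaussian Row Subset Algorithm has expected score at least $\alpha_k(0.46)\,\mathrm{OPT}$.*

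**Proof:** Combine the bound for long clauses, (3), and Lemmas 5 and 7. By concavity in $z$, every clause is hit with probability at least $(1-e^{-1-0.961/k})z_C-k^{-10}$. By Claim 1, the expected score is at least $(1-e^{-1-0.961/k}-k^{-9})\mathrm{OPT}$. This factor exceeds $\alpha_k(0.46)=1-e^{-1-0.96/k}+O(k^{-2})$ by $\Omega(1/k)$. ■

## 5 Rounding for small blocks

Finitely many block sizes remain, and for each a small linear perturbation suffices. In this section $k\ge2$ is fixed, implicit constants may depend on $k$, and $m_r,q_r$ are defined anew. Put
$$\Lambda=k\ln\frac k{k-1},\qquad\delta=1-(k-1)\ln\frac k{k-1}\in(0,1),$$
so that $\alpha_k(0)=1-e^{-\Lambda}$. Let $\varepsilon>0$ be a small constant.

**Perturbed Row Subset Algorithm**

- Solve the relaxation and draw a standard Gaussian vector $g$.
- Set $m_r=(1-\delta)p_r+\delta/k$ and $q_r=m_r+\varepsilon\langle g,u_r-p_ru_0\rangle$.
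- Sample each block independently given $g$. Use $q$ if all its rows have $|q_r-m_r|\le\delta/(2k)$, and use $m$ otherwise.

**Proposition 9** *For every $k\ge2$ there are $\varepsilon,\theta_k>0$ such that this algorithm has expected score at least $\alpha_k(\theta_k)\,\mathrm{OPT}$.*

**Proof:** Every row has conditional probability at least $\delta/(2k)$. A clause with more than $2k(\Lambda+1)/\delta$ rows is thus hit with probability at least $1-e^{-\Lambda-1}>\alpha_k(0)$.

Consider a shorter clause, and let $\Pi=\prod(1-m_r)$. The probability that one of its blocks uses $m$ is $e^{-\Omega(\varepsilon^{-2})}$. Expanding $\mathbb E\prod(1-q_r)$ gives
$$\Pr(C\text{ is missed})\le\Pi\Big[1+\varepsilon^2\sum_{r<s}\frac{y_{rs}-p_rp_s}{(1-m_r)(1-m_s)}\Big]+O(\varepsilon^4).\tag{6}$$
The function $-\ln(1-(1-\delta)p-\delta/k)$ has tangent $\Lambda p$ at $p=1/k$, and its second derivative is at least $(1-\delta)^2$. With $D=\sum(p_r-1/k)^2$, it follows that
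$$\Pi\le\exp\big(-\Lambda(z+L)-(1-\delta)^2D/2\big).\tag{7}$$

Suppose first that $1-z$, $L$ and $D$ are all at most $1/(100k^2)$. Then every $p_r$ lies in $[0.9/k,1.1/k]$, and $P\ge z$ forces $|C|\ge2$. Since $y_{rs}\le L$, every numerator in (6) is at most $-0.8/k^2$. The miss probability is at most $e^{-\Lambda z}(1-0.8\varepsilon^2/k^2)+O(\varepsilon^4)$. So $C$ is hit with probability at least $\alpha_k(0)z+\Omega(\varepsilon^2)$.

Otherwise, (7) and the strict decrease of $(1-e^{-\Lambda z})/z$ give $1-\Pi\ge(\alpha_k(0)+\sigma)z$, where $\sigma>0$ depends only on $k$. Since also $1-\Pi\ge\delta/k$, (6) shows that $C$ is hit with probability at least $(1-O(\varepsilon^2))(1-\Pi)$.

For small enough $\varepsilon$, all cases give a factor bounded strictly above $\alpha_k(0)$. ■

## 6 Results

Taking the minimum of $0.46$ and the finitely many $\theta_k$ with $k<k_0$ gives the main result.

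**Proposition 10** *There are absolute constants $\theta_0>0$ and $k_0$, and a randomized polynomial time algorithm for Row Subset Cover, whose expected score is at least*
$$\Big(1-\big(1-\tfrac1k\big)^{k+\theta_0}\Big)\mathrm{OPT}\quad\text{for every }k\ge2,$$
*and at least*
$$\Big(1-\big(1-\tfrac1k\big)^{k+0.46}\Big)\mathrm{OPT}\quad\text{for every }k\ge k_0.$$

The algorithm can replace the local search of [11] once their matrix has been built. As in that paper, the guarantee concerns the maximization form of function optimization, and not the minimum discrepancy.

The next proposition limits further improvement. Part (a) is a case of the theorem of Austrin and Mossel [1]. A proof of the Unique Games Conjecture has recently been announced [17], but we keep it as a hypothesis.

**Proposition 11** *Assume the Unique Games Conjecture. Approximating Row Subset Cover with blocks of fixed size $k$ within $\alpha_k(\theta)$ is NP-hard (a) for every $\theta>1$ and $k\ge2$, and (b) for every $\theta>3/4$ and all $k$ sufficiently large in terms of $\theta$.*

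## 7 Discussion

The explicit matrix allows a better ratio than value access to a general submodular function, at every block size. Under the Unique Games Conjecture, and unless NP has randomized polynomial time algorithms, the advantage is $\Theta(1/k)$. For large $k$ our algorithm then obtains more than three fifths of it.

Several limitations remain. We do not determine the best exponent, which for large $k$ lies between $0.46$ and $3/4+o(1)$ under these assumptions. We have not computed $k_0$ or $\theta_0$, and the proof makes the first very large and the second very small. In particular, for the three states used in [11] we prove a ratio strictly above $19/27$ without a useful numerical margin. For $k=2$, the ratio $5/6$ of [5] is not improved.

## 8 Appendix: Hardness of approximation

This appendix proves Proposition 11. Its notation is independent of Sections 3–5.

### 8.1 The reduction

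A *test* consists of a state $a\in[k]$ and a rational distribution of tuples $(X_1,\dots,X_t)\in[k]^t$. Each $X_j$ must be uniform, and some $X_j$ must always equal $a$.

Let $v_1,\dots,v_k\in\mathbb R^{k-1}$ be unit vectors with pairwise inner products $-1/(k-1)$. The *Gaussian version* of a test is a tuple of jointly Gaussian $(k-1)\times N$ matrices $G^1,\dots,G^t$, each standard. Different columns are independent, and corresponding columns of $G^j$ and $G^{j'}$ have covariance $(k-1)\mathbb Ev_{X_j}v_{X_{j'}}^T$. For a measurable map $f=(f_1,\dots,f_k)$ from matrices to the probability simplex, its *loss* on the test is $\mathbb E\prod_j(1-f_a(G^j))$.

The following lemma is the standard long code reduction [14, 1, 18].

**Lemma 12** *Suppose that on a fixed finite family of tests every $f$, for every $N$, has average loss at least $s$. Under the Unique Games Conjecture, every ratio above $1-s$ is NP-hard for Row Subset Cover with blocks of size $k$.*

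**Proof:** The conjecture states that for every $\varepsilon'>0$ there is an $N$ such that it is NP-hard to distinguish bipartite unique games on $N$ labels of value at least $1-\varepsilon'$ from those of value at most $\varepsilon'$. Take such a game, with bijections $\pi_{uv}$ from the labels of the right vertex $v$ to those of the left vertex $u$.

Create a block for each $v$ and $x\in[k]^N$, with rows $(v,x,a)$. A row subset is then a family of maps $F_v:[k]^N\to[k]$. To sample a clause, choose a test, a left vertex $u$ and $t$ independent neighbors $v^1,\dots,v^t$, following the edge distribution. Form $x^1,\dots,x^t$ from $N$ independent samples of the test, and resample each entry uniformly with a small probability $\eta$. The clause is $\{(v^j,x^j\circ\pi_{uv^j},a)\}_j$, and its weight is its probability, later scaled to an integer.

If the game has value at least $1-\varepsilon'$, the maps $F_v(x)=x_{\mathrm{label}(v)}$ hit weight $1-O(\varepsilon'+\eta)$.

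For an arbitrary row subset, let $f^u_a$ be the function $\mathbb E_v\mathbf 1[F_v(x\circ\pi_{uv})=a]$ smoothed by $\eta$-noise. The missed weight is $\mathbb E\prod_j(1-f_a^u(x^j))$, with $x^j$ taken before resampling.

We use the invariance principle [13, Section 3]. Fix a finite probability space, $\eta,\varepsilon>0$, and a Lipschitz function of finitely many arguments. Substitute for the arguments the multilinear expansions of $\eta$-smoothed $[0,1]$-valued functions on a power of the space. There is a $\tau>0$, independent of the power, such that if all influences are at most $\tau$, replacing the non-constant orthonormal basis variables by independent standard Gaussians changes the expectation by at most $\varepsilon$.

Apply this to the product above, preceded by Euclidean projection of each vector $f^u(x^j)$ onto the simplex. The coordinates of $\sqrt{k-1}\,v_X$ form an orthonormal basis of the mean zero functions of $X$, so the replacement yields the Gaussian version of the test. Hence every $u$ whose functions have all influences at most $\tau$ has conditional missed weight at least $s-\varepsilon$.

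If $f_a^u$ has a coordinate of influence above $\tau$, convexity shows that for a $\tau/2$ fraction of neighbors the matching coordinate has influence at least $\tau/2$ on the smoothed indicator of $F_v=a$. Each $v$ has $O(k/(\eta\tau))$ such coordinates over all $a$. If an $\varepsilon$ fraction of the left vertices are of this kind, random labels from these lists satisfy an $\Omega(\varepsilon\eta\tau^2/k)$ fraction of the game. For small $\varepsilon'$ this is impossible in a game of value at most $\varepsilon'$. Every row subset then misses weight at least $s-2\varepsilon$. ■

### 8.2 The tests

For each state $a$ we define three tests. The pattern "all positions or exactly one" is familiar from MAX SAT gap constructions; see [3].

- $T_a$ has $k$ positions. One uniformly chosen position equals $a$. The others are independent and uniform in $[k]\setminus\{a\}$.
- $T'_a$ has $k+1$ positions. With probability $k^{-2}$ all equal $a$. Otherwise one uniformly chosen position equals $a$, and the others share one uniform state in $[k]\setminus\{a\}$.
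- $T''_a$ is as $T'_a$, except that the states other than $a$ are drawn independently.

All marginals are uniform. In the last two tests, two given positions both equal $a$ with probability $k^{-2}$. Let $\Pi_a=I-v_av_a^T$. By symmetry among the states other than $a$, the covariance between distinct positions is a combination of $v_av_a^T$ and $\Pi_a$. Computing the two coefficients gives, respectively,
$$-\frac{v_av_a^T}{k-1},\qquad\Big(1-\frac1k\Big)\Pi_a,\qquad0.$$

The loss on $T''_a$ is $(1-\mathbb Ef_a)^{k+1}$. By convexity its average over $a$ is at least $(1-1/k)^{k+1}$. With Lemma 12, this proves part (a).

For part (b), let $\ell_a$ and $\ell'_a$ be the losses on $T_a$ and $T'_a$. We show that a large linear part of $f_a$ helps on the first test but hurts on the second. Write $G_a=G^Tv_a\in\mathbb R^N$, and put
$$\nu_a=k\,\mathbb Ef_a(G),\qquad\zeta_a=k\,\mathbb E[f_a(G)G_a].$$
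Let $c_a=|\zeta_a|$ if $\nu_a\le3$, and $c_a=0$ otherwise. The $\nu_a$ have average one. All estimates below are for $k\to\infty$, uniformly in $f$, $N$ and $a$.

**Lemma 13** *We have $c_a=O(\sqrt{\ln k})$, and*
$$\ell_a\ge\frac1e\Big(2-\nu_a-\frac{1+c_a^2}{2k}\Big)+\frac{c_a|\nu_a-1|}k-o(1/k).$$

**Proof:** Drop the index on $\nu$ and $c$. If $\nu>3$, the right side is negative. Assume $\nu\le3$, and let $h(y)=\mathbb E[f_a\mid G_a=y]$, with mean $\mu=\nu/k$. In $T_a$ the matrices $\Pi_aG^j$ are independent of each other and of all the $G^j_a$. Thus $\ell_a=\mathbb E\prod_{j\le k}(1-h(G_a^j))$, where the $G_a^j$ have pairwise correlation $-1/(k-1)$.

Hypercontractivity with $p=1+1/\ln k$ gives $\|h_d\|_2\le O(1/k)(\ln k)^{d/2}$. As $\|h_1\|_2=c/k$, the bound on $c$ follows.

Let $n$ be an odd integer within two of $\ln k$. We use the noise operator with an imaginary parameter, as in [2]:
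$$H=\sum_{d\ge1}\Big(\frac{\mathrm i}{\sqrt{k-1}}\Big)^dh_d.$$
Hypercontractivity and orthogonality give
$$\|H\|_n=O(k^{-3/2}\ln k),\qquad\mathbb EH=0,\qquad\mathbb EH^2=-\frac{c^2}{k^2(k-1)}+O(k^{-4}\ln^2k).$$

For $m\le n$ we claim that $\mathbb E\prod_{j\le m}h(G_a^j)=\mathbb E(\mu+H)^m$. Suppose first that $h$ is a polynomial and that the common correlation is $\varrho\in[0,1]$. Conditioning on a common Gaussian component shows that the left side is $\mathbb E(\sum_d\varrho^{d/2}h_d)^m$. Terms of odd total degree vanish, so both sides are polynomials in $\varrho$, and the identity extends to $\varrho=-1/(k-1)$. Both sides are continuous in $h\in L^n$, the right side by hypercontractivity. Density of polynomials proves the claim.

The Bonferroni inequality now gives
$$\ell_a\ge\sum_{m\le n}(-1)^m\binom km\mathbb E(\mu+H)^m.$$
The terms containing a third or higher power of $H$ contribute at most
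$$\sum_m\frac{k^m}{m!}\,m^3\|H\|_n^3\,(4/k)^{m-3}=O(k^{-3/2}\ln^3k)$$
in absolute value. Extending the two remaining sums to all $m\le k$ costs $o(1/k)$. Hence
$$\ell_a\ge(1-\mu)^k+\binom k2(1-\mu)^{k-2}\,\mathbb EH^2-o(1/k)=e^{-\nu}\Big(1-\frac{\nu^2+c^2}{2k}\Big)-o(1/k).$$

On $[0,3]$ we have $e^{-\nu}\ge(2-\nu)/e+\Omega((\nu-1)^2)$. Replacing $e^{-\nu}(\nu^2+c^2)$ by $(1+c^2)/e$, and adding $c|\nu-1|/k$, changes the bound by $O(|\nu-1|\ln k/k)$. The quadratic term absorbs this up to $O(\ln^2k/k^2)$. ■

**Lemma 14** *Fix an even polynomial $\chi$ with $\chi(x)\ge|x|$ on $\mathbb R$. Let $\beta=\mathbb E\chi(Z)$ and $V=\operatorname{Var}\chi(Z)$. Then*
$$\operatorname{avg}_a\ell'_a\ge\frac1e\Big[1-\frac3{2k}+\frac1k\operatorname{avg}_a\Big(c_a^2-\beta c_a\nu_a-\frac V2c_a^2\Big)\Big]-o(1/k).$$

**Proof:** Let $\omega_a$ be the unit vector in direction $\zeta_a$, chosen arbitrarily if $c_a=0$. Define
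$$\Psi_a=c_a\big(\chi(\langle\omega_a,G_a\rangle)-\beta\big),\qquad U=\frac1k\sum_a\Psi_a.$$
Since $f_a\ge0$ and $\chi(x)\ge x$,
$$k\,\mathbb Ef_a\Psi_a\ge c_a^2-\beta c_a\nu_a.\tag{8}$$
Each $\Psi_a$ has only Hermite degrees at least two, so $|\mathbb E\Psi_a\Psi_b|\le Vc_ac_b/(k-1)^2$ for $a\ne b$. Therefore
$$\mathbb EU^2=\frac Vk\operatorname{avg}_ac_a^2+o(1/k),\tag{9}$$
and hypercontractivity gives $\|U\|_6=O(\sqrt{\ln k/k})$.

In $T'_a$, write $G^j=\sqrt{1-1/k}\,\Pi_aG^*+\tilde G^j$, with $G^*$ standard and all of $G^*,\tilde G^1,\tilde G^2,\dots$ independent. Put
$$m_a=k\,\mathbb E[f_a(G^1)\mid G^*],\qquad U_a=\mathbb E[U(G^1)\mid G^*].$$
Then $\ell'_a=\mathbb E\Gamma(m_a)$, where $\Gamma(m)=(1-m/k)^{k+1}$. Let $\sigma=-\Gamma'(1)=1/e+O(1/k)$. For $m\in[0,k]$ and real $u$,
$$\Gamma(m)+\sigma(1+u)(m-1)\ge\Gamma(1)-\sigma u^2/2-O(|u|^3+ku^6).$$
Indeed, for $|u|\le1/2$ the left side is minimized at $m-1=(k-1)(1-(1+u)^{1/k})=-(1-1/k)u+O(u^2)$. The derivative of the minimum in $u$ is $\sigma(m-1)$, and we integrate. For $|u|>1/2$ the term $ku^6$ makes the inequality trivial.

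Substitute $m_a$ and $U_a$, and average. Since $\mathbb EU_a=0$, $\operatorname{avg}_a\mathbb Em_a=1$, and conditioning contracts norms,
$$\operatorname{avg}_a\ell'_a\ge\Gamma(1)-\sigma\operatorname{avg}_a\mathbb Em_aU_a-\frac\sigma2\mathbb EU^2-o(1/k).\tag{10}$$

It remains to estimate the middle term. Let $\mathcal N_a$ be the operator $(\mathcal N_aX)(G^1)=\mathbb E[X(G^2)\mid G^1]$. Conditional independence gives $\mathbb Em_aU_a=k\,\mathbb Ef_a\mathcal N_aU$. Since $\mathcal N_a\Psi_a=0$,
$$\mathcal N_aU=U-\Psi_a/k+R_a,\qquad R_a=\frac1k\sum_{b\ne a}(\mathcal N_a\Psi_b-\Psi_b).$$

We bound $R_a$ one degree $d\ge2$ at a time. Under the usual isometry between Hermite components and symmetric tensors, the degree $d$ part of $\Psi_b$ is a multiple $O(c_b)$ of $x_b^{\otimes d}$, where $x_b=v_b\otimes\omega_b$. The operator $\mathcal N_a$ replaces $x_b$ by $y_b=(1-1/k)(\Pi_av_b)\otimes\omega_b$. For distinct $b,b'\ne a$, each of $|x_b-y_b|$, $\langle x_b,x_{b'}\rangle$ and $\langle y_b,y_{b'}\rangle$ is $O(1/k)$. Write
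$$x_b^{\otimes d}-y_b^{\otimes d}=\sum_{j=1}^dx_b^{\otimes(j-1)}\otimes(x_b-y_b)\otimes y_b^{\otimes(d-j)}.$$
For fixed $j$, these terms have squared norm $O(k^{-2})$. Because $d\ge2$, their inner products for distinct $b$ are $O(k^{-3})$. Thus $\|R_a\|_2=O(k^{-3/2}\sqrt{\ln k})$. The degree is bounded, so the same estimate holds for $\|R_a\|_4$. By Hölder's inequality and concavity,
$$\sum_a|\mathbb Ef_aR_a|\le\sum_a(\nu_a/k)^{3/4}\|R_a\|_4=O(k^{-5/4}\sqrt{\ln k}).$$

We now use that exactly one row is chosen in each block. As $\sum_af_a=1$, we have $\sum_a\mathbb Ef_aU=\mathbb EU=0$. Consequently,
$$-\operatorname{avg}_a\mathbb Em_aU_a=\frac1k\sum_a\mathbb Ef_a\Psi_a+o(1/k).$$
Insert this, (8), (9) and $\Gamma(1)=e^{-1}(1-3/(2k))+O(k^{-2})$ into (10). ■

**Proof of Proposition 11(b):** First, $\chi$ can be taken arbitrarily close to $|x|$ in Gaussian $L^2$, by a standard construction. Fix $\varepsilon\in(0,1)$ and a large $T$. Jackson's theorem gives an even polynomial $r$, of degree at most an even number $n=\Theta(T/\varepsilon)$, with $0\le r(x)-|x|\le\varepsilon$ on $[-T,T]$. Chebyshev's growth bound gives $|r(x)|\le2T(2x/T)^n$ outside that interval. Then $\chi(x)=r(x)+3T(2x/T)^n$ satisfies
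$$0\le\chi(x)-|x|\le\varepsilon+5T(2x/T)^n$$
everywhere. The last term has $L^2$ norm at most $5T(8n/T^2)^{n/2}$, which tends to zero as $T\to\infty$.

So $\beta$ and $V$ can be made arbitrarily close to $\sqrt{2/\pi}$ and $1-2/\pi$. In particular both are below one, and $\beta^2/(1-V)$ is as close to one as we wish.

Add Lemmas 13 and 14. The term $c_a|\nu_a-1|/k$ allows us to replace $\beta c_a\nu_a$ by $\beta c_a$. This gives
$$\operatorname{avg}_a(\ell_a+\ell'_a)\ge\frac1e\Big[2-\frac2k+\frac1k\operatorname{avg}_a\Big(\frac{1-V}2c_a^2-\beta c_a\Big)\Big]-o(1/k).$$
The quadratic is at least $-\beta^2/(2(1-V))$. Hence, for every $\varepsilon>0$ and all large $k$, the average loss on the tests $T_a,T'_a$ is at least $e^{-1}(1-(5/4+\varepsilon)/k)$. By Lemma 12, every ratio above $1-1/e+(5/4+\varepsilon)/(ek)$ is NP-hard. Choosing $\varepsilon<\theta-3/4$ completes the proof. ■
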